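# Sharp convergence factors for multigrid methods of the one-dimensional nonlocal model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stiffness matrix of the one-dimensional nonlocal model is Toeplitz, with diagonal $a_0$ and off-diagonals $a_1,a_2,\dots$. Classical two-grid bounds deteriorate as $a_0/|a_1|$ grows. Chen and Deng [*SIAM J. Matrix Anal. Appl.*, 38 (2017), pp. 869–890] showed that for the constant kernel the convergence factor nevertheless stays away from one. We determine how small it can be made. For every weakly diagonally dominant symmetric Toeplitz M-matrix with nonincreasing $|a_j|$, linear interpolation and one optimally weighted Jacobi step give a two-grid spectral radius of exact order $|a_1|/a_0$.

For the constant kernel, with mesh size $h$ and horizon $\delta$ on an interval of length $b$, the optimal energy norm is asymptotic to $C\sqrt{h/\delta}$ when $h\ll\delta\ll b$. The constant $C\approx0.478$ comes from Szegő's formula. If $h\le\delta\le b/4$, no coarse space of the same dimension brings this norm below a multiple of $h/\delta$, and changing two entries of the interpolation attains that order. Finally, for $h\le\delta\le b$, a symmetric multigrid cycle of linear cost with rediscretized coarse matrices has a convergence factor of exact order $h/\delta$.

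## 1. Introduction

Nonlocal operators with a finite horizon $\delta$ arise in peridynamics [18] and in nonlocal diffusion [9]. On a uniform mesh of size $h$ in one dimension they lead to symmetric Toeplitz matrices of bandwidth about $\delta/h$. For a bounded kernel, the ratio $a_0/|a_1|$ of the diagonal to the first off-diagonal is also of order $\delta/h$. It is therefore unbounded when $\delta=ch^\beta$ with $0\le\beta<1$.

This ratio has been regarded as an obstacle to the analysis of the two-grid method (TGM). The argument of [4, 17] bounds the energy norm of the iteration by $\sqrt{1-|a_1|/a_0}$ at best. Chen and Deng [6], the starting point of the present work, removed this dependence for the constant kernel. Their bound is $\sqrt{1-\omega(1-\omega)/3}$ for a Jacobi weight $\omega\in(0,1)$, so at best $\sqrt{11/12}\approx0.957$. Later work treats nonlocal systems that are not Toeplitz or not diagonally dominant [5, 7], the multigrid method (MGM) for fractional operators [1, 11], and preconditioners robust in both $h$ and $\delta$ [15]. The aim there is a uniform bound. We know of no matching upper and lower bounds in terms of $h/\delta$.

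For fixed $\delta$ the model is an integral equation of the second kind. Convergence factors tending to zero with $h$ are classical for such equations; see Hackbusch [13, Ch. 16] and Hemker and Schippers [14]. The constants of that theory involve the norm of the inverse of the normalized operator. Here this norm is of order $\delta^{-2}$, so those estimates are not uniform in the horizon.

We prove that a large ratio $a_0/|a_1|$ helps the method, and we find by exactly how much. Let $K_\omega$ be the Jacobi iteration matrix, let $T$ be the Galerkin coarse grid correction with linear interpolation, and put $\varepsilon=|a_1|/(a_0+|a_1|)$. For every weakly diagonally dominant symmetric Toeplitz M-matrix with nonincreasing $|a_j|$, Theorem 3.6 gives
$$\varepsilon/80\le\min_\omega\rho(K_\omega T)\le11\varepsilon .$$
The energy norm, which is the quantity estimated in [6], is governed by the ratio of the arithmetic to the geometric mean of the generating function (Theorem 3.8, for banded matrices). For the constant kernel on $(0,b)$ this yields
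$$\min_\omega\|K_\omega T\|_A\sim C\sqrt{h/\delta},\qquad C\approx0.478,\qquad\text{as }h/\delta\to0,\ \delta/b\to0 .$$
The square root is caused by the two ends of the interval. For the same kernel and $h\le\delta\le b/4$, the best norm over *all* coarse spaces of the same dimension is of order $h/\delta$. It is reached by changing two entries of the interpolation (Theorems 4.3 and 4.4). A symmetric cycle on all levels, with coarse matrices obtained by doubling the mesh size, also has a factor of order $h/\delta$ (Theorem 5.3). This coarsening was tested in [6] but not analyzed there.

Section 2 describes the scheme and the multigrid components. Section 3 contains the two-sided estimates for the TGM, and Section 4 the lower bound for arbitrary coarse spaces. Section 5 treats the MGM and its cost. Section 6 states what remains open.

## 2. Preliminaries: discretization and multigrid components

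Let $N=2^J-1$ and $h=b/(N+1)$. The lemmas are used for $J\ge2$, and the theorems assume $J\ge3$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the Euclidean inner product and norm, and $\|v\|_B^2=(Bv,v)$. The symbol $\preceq$ denotes the order of symmetric matrices, and $\langle\psi\rangle=\frac1{2\pi}\int_{-\pi}^\pi\psi\,d\theta$. In Sections 3 and 4, constants in $O(\cdot)$ are absolute. The notation $X\asymp Y$ means that $X/Y$ lies between positive constants that depend only on the kernel profile defined below.

### 2.1. The nonlocal model and its stiffness matrix

Consider
$$\int_0^\delta\big(2u(x)-u(x+t)-u(x-t)\big)\gamma_\delta(t)\,dt=f_\delta(x),\qquad x\in(0,b),$$
with $u$ prescribed outside $(0,b)$ and $\gamma_\delta(t)=\delta^{-3}\gamma(t/\delta)$. We call $\gamma$ a *profile* if it is bounded, nonnegative and nonincreasing on $[0,\infty)$, continuous at $0$, zero on $(1,\infty)$, and not identically zero. The *constant kernel* of [6] is $\gamma=3$ on $[0,1]$.

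Let $L_j$ be the $N\times N$ Toeplitz matrix with generating function $2-2\cos j\theta$, and let $L=L_1$. Let $\phi_j$ be the hat function at the node $jh$. The scheme of Tian and Du [20], in the form used in [6], is
$$A_\delta^h=\sum_{j\ge1}c_jL_j,\qquad c_j=\frac1{jh}\int_0^\delta\phi_j(t)\,t\,\gamma_\delta(t)\,dt. \tag{2.1}$$
Its entries are $a_j=-c_j$ for $j\ge1$ and $a_0=2\sum_jc_j$.

**Definition 2.1.** A symmetric Toeplitz matrix $A=(a_{|i-j|})$ is *admissible* if
$$a_1<0,\qquad a_1\le a_2\le\dots\le0,\qquad a_0\ge2\sum_{j\ge1}|a_j|.$$
For such a matrix we put $\varepsilon=|a_1|/(a_0+|a_1|)\in(0,\frac13]$.

The matrix $A_\delta^h$ is admissible. Indeed, $c_j/h$ is the mean of $\gamma_\delta$ with respect to the probability density $t\phi_j(t)/(jh^2)$. The $j$th density minus the $(j+1)$st changes sign once, from positive to negative, so $c_j\ge c_{j+1}$.

Put $R=\delta/h$. The same representation gives $c_j=0$ for $j>\lceil R\rceil$ and
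$$\gamma\big((j+1)/R\big)\le R\delta^2c_j\le\gamma\big((j-1)/R\big). \tag{2.2}$$
Hence $\varepsilon\ge1/(2\lceil R\rceil+1)$, and $R\varepsilon\to\gamma(0)/(2\int_0^1\gamma)$ as $R\to\infty$. It follows that
$$\varepsilon\asymp h/\delta\qquad\text{for }\delta\ge h. \tag{2.3}$$
For the constant kernel, $c_j\ne c_{j+1}$ is possible only if $|j-\lfloor R\rfloor|\le1$.

### 2.2. Two-grid components

Let $P$ be linear interpolation from the $(N-1)/2$ even nodes, with zero values at the nodes $0$ and $N+1$. The restriction is $\frac12P^T$. The TGM of [6] has iteration matrix $K_\omega T$, where
$$K_\omega=I-\frac{\omega}{a_0}A,\qquad T=I-P(P^TAP)^{-1}P^TA .$$
We allow every real $\omega$ and single out
$$\omega_*=1-\varepsilon=\frac{a_0}{a_0+|a_1|},\qquad K=K_{\omega_*}.$$
For the discrete Laplacian, $\omega_*$ is the familiar weight $2/3$.

Scaling $A$ changes none of these matrices, so in the proofs we assume $a_0+|a_1|=1$. Then
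$$A=I-K,\qquad K_\omega=(1-\tau)I+\tau K,\qquad\tau=\omega/\omega_* .$$
Here $K=(w_{i-j})$, with $w_0=\varepsilon$ and $w_{\pm j}=|a_j|$ for $j\ge1$. Let $g(\theta)=\sum_jw_je^{\mathrm ij\theta}$ and $s=|\sin(\theta/2)|$.

The sequence $w$ is symmetric and unimodal, and $w_0=w_1$. As in Khintchine's representation of unimodal distributions, it is a mixture of flat sequences:
$$g=\sum_{m=3,5,\dots}p_mD_m,\qquad D_m(\theta)=\frac{\sin(m\theta/2)}{m\sin(\theta/2)},\qquad\sum_mp_m\le1,\qquad\sum_m\frac{p_m}m=\varepsilon, \tag{2.4}$$
where $p_{2n+1}=(2n+1)(w_n-w_{n+1})\ge0$.

## 3. Sharp convergence factors of the TGM

Throughout this section $A$ is admissible. We begin with two known results.

**Lemma 3.1** (Chen and Deng [6, Section 3]). *For all $n\ge1$ and all $\theta$, $\ \frac1n\sum_{j=1}^n\cos j\theta\le\cos^2(\theta/2)$.*

**Lemma 3.2** (Szegő's formula [12]). *Let $\psi$ be continuous, positive and $2\pi$-periodic. The $(1,1)$ entry of the inverse of the $N\times N$ Toeplitz matrix generated by $\psi$ tends to $\exp(-\langle\log\psi\rangle)$ as $N\to\infty$.*

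**Lemma 3.3.** *We have $\frac15L\preceq A\preceq\frac32I$, $\ s|g|\le\varepsilon$, and*
$$g^2\le\Big(1+\frac{8s^2}{27\varepsilon^2}\Big)^{-1},\qquad\text{that is,}\qquad4s^2g^2\le\tfrac{27}2\varepsilon^2(1-g^2). \tag{3.1}$$

*Proof.* We have $1-D_3=\frac43s^2$. For $m\ge5$, Lemma 3.1 gives $1-D_m\ge\frac{m-1}ms^2\ge\frac45s^2$. Where $D_m<0$ we have $ms\ge m\sin(\pi/m)\ge2$, so $D_m\ge-\frac12$. By (2.4), $\frac45s^2\le1-g\le\frac32$, which proves the first claim. The second follows from $s|D_m|\le1/m$.

For (3.1), put $x=\theta/2$ and let $0<j<m$. From $|\sin mx|\le|\sin jx|+|\sin(m-j)x|$ and the Cauchy–Schwarz inequality,
$$\frac{j(m-j)}m\sin^2mx\le(m-j)\sin^2jx+j\sin^2(m-j)x .$$
Summing over $j$ and using $m^2(1-D_m^2)=4\sum_{j=1}^{m-1}(m-j)\sin^2jx$, we obtain
$$m^2s^2D_m^2=\sin^2mx\le\frac{3m^2}{m^2-1}(1-D_m^2). \tag{3.2}$$
The constant is at most $27/8$. For $s>0$ this gives $|D_m|\le\chi(1/m)$, where $\chi(t)=t(t^2+8s^2/27)^{-1/2}$. The function $\chi$ is concave on $[0,\infty)$ and $\chi(0)=0$. Jensen's inequality and (2.4) give $|g|\le\chi(\varepsilon)$, which is (3.1). ∎

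The next lemma shows that one Jacobi step makes the error smooth inside the interval. The values at the two ends, which also enter $(Lu,u)$, satisfy a weaker bound. Neither bound involves the condition number of $A$.

**Lemma 3.4.** *For $v\in\mathbb R^N$ and $u=Kv$,*
$$\sum_{i=1}^{N-1}(u_{i+1}-u_i)^2\le27\varepsilon^2\|v\|_A^2,\qquad(Lu,u)\le17\varepsilon\|v\|_A^2 .$$

*Proof.* Extend $v$ by zero and let $\tilde u=w*v\in\ell^2(\mathbb Z)$, so that $\tilde u_i=u_i$ for $1\le i\le N$. Put
$$d_i=\tilde u_{i+1}-\tilde u_i,\qquad X=\|v\|^2-\|\tilde u\|^2,\qquad Y=\|v-\tilde u\|^2 .$$
Then $X,Y\ge0$ and $X+Y=2\|v\|_A^2$. Parseval's identity and (3.1) give $\|d\|^2\le\frac{27}2\varepsilon^2X$, which proves the first bound.

By telescoping,
$$u_1^2=\sum_{i\le0}(d_i^2+2d_i\tilde u_i),\qquad u_N^2=\sum_{i\ge N}(d_i^2-2d_i\tilde u_{i+1}).$$
The factors $\tilde u_i$ and $\tilde u_{i+1}$ displayed here are taken at points where $v=0$, so their squares sum to at most $Y$. Therefore
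$$(Lu,u)=u_1^2+u_N^2+\sum_{i=1}^{N-1}d_i^2\le\|d\|^2+2\|d\|\sqrt Y\le(27\varepsilon^2+\sqrt{54}\,\varepsilon)\|v\|_A^2 .$$
Since $\varepsilon\le\frac13$, the second bound follows. ∎

Let $G=A^{-1}$ and $Z=\ker P^T$. As usual in two-grid theory (see, e.g., [10]), we use that $T$ is the $A$-orthogonal projector onto $GZ$. Since $K_\omega$ commutes with $A$, and $(K_\omega Gz,z)=\|z\|_G^2-\tau\|z\|^2$,
$$\|K_\omega T\|_A=\max_{0\ne z\in Z}\frac{\|K_\omega z\|_G}{\|z\|_G},\qquad\rho(K_\omega T)=\rho(TK_\omega T)=\max_\pm\Big|1-\frac\tau{\mu_\pm}\Big|. \tag{3.3}$$
Here $\mu_-$ and $\mu_+$ are the minimum and maximum of $\|z\|_G^2/\|z\|^2$ on $Z\setminus\{0\}$.

The odd rows of $LP$ vanish. Counting dimensions, we find
$$Z=\{z=Ly:\ y_i=0\text{ for even }i\},\qquad(Ly,y)=2\|y\|^2\le\tfrac12\|z\|^2. \tag{3.4}$$
The inequality holds because $z_i=2y_i$ for odd $i$.

**Lemma 3.5.** *We have*
$$\max\Big\{\frac23,\frac1{1+2\varepsilon}\Big\}\le\mu_-\le\mu_+\le\min\Big\{\frac52,1+11\varepsilon\Big\},\qquad\|KT\|_A^2\le\min\Big\{\frac45,13\varepsilon\Big\}.$$

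*Proof.* Let $z=Ly\in Z$. Lemma 3.3 gives $\frac23\|z\|^2\le\|z\|_G^2\le5(Ly,y)\le\frac52\|z\|^2$.

Write $L=\nabla^T\nabla$, where $\nabla$ is the $(N+1)\times N$ difference matrix. Each row of $K$, padded with zeros, is unimodal with maximum $\varepsilon$. So each row of $K\nabla^T$ has absolute sum $2\varepsilon$, and the symmetric matrix $\nabla K\nabla^T$ has norm at most $4\varepsilon$. By (3.4),
$$|(Kz,z)|\le2\varepsilon\|z\|^2 .$$
By duality, the Cauchy–Schwarz inequality for $L$, and Lemma 3.4,
$$\|Kz\|_G^2=\max_{v\ne0}\frac{(Ly,Kv)^2}{\|v\|_A^2}\le\frac{17}2\varepsilon\|z\|^2\le13\varepsilon\|z\|_G^2 .$$
Now $G=I+K+KGK$ gives $\mu_+\le1+11\varepsilon$, and $\|z\|^2\le\|z\|_A\|z\|_G$ gives $\mu_-\ge1/(1+2\varepsilon)$. Finally,
$$\|Kz\|_G^2=\|z\|_G^2-((I+K)z,z)\le\|z\|_G^2-\tfrac12\|z\|^2\le\tfrac45\|z\|_G^2 .\qquad∎$$

**Theorem 3.6.** *For every admissible matrix,*
$$\frac\varepsilon{80}\le\min_{\omega\in\mathbb R}\rho(K_\omega T)\le\rho(K_{\omega_*}T)\le\min\Big\{11\varepsilon,\frac35\Big\}.$$

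*Proof.* The upper bound follows from (3.3) with $\tau=1$ and Lemma 3.5. For the lower bound, (3.3) gives
$$\min_\omega\rho(K_\omega T)=\frac{\mu_+-\mu_-}{\mu_++\mu_-}. \tag{3.5}$$
We separate $\mu_+$ from $\mu_-$ using one boundary vector and one interior vector.

For $z=Le_1=2e_1-e_2$ we have $\|z\|^2=5$ and $(Kz,z)=5w_0-4w_1=\varepsilon$. Since $G\succeq I+K$, it follows that $\mu_+\ge1+\varepsilon/5$.

For $z=Le_3$ we have $\|z\|^2=6$, and the Fourier transform of $z$ has modulus $4s^2$. By Parseval's identity, (2.4) and the convexity of $t/(1-t)$,
$$\|z\|_G^2=\max_v\big(2(z,v)-\|v\|_A^2\big)\le\Big\langle\frac{16s^4}{1-g}\Big\rangle\le6+\sum_mp_mI_m,\qquad I_m=\Big\langle\frac{16s^4D_m}{1-D_m}\Big\rangle .$$
Write $D=D_m$ and $m=2n+1$. We use the identities
$$\frac D{1-D}=D+D^2+D^3+\frac{D^4(1+D)}{1-D^2},$$
$$4s^2D=\frac2m\big(\cos n\theta-\cos(n+1)\theta\big),\qquad4s^2D^2=\frac{2-2\cos m\theta}{m^2}.$$
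The term $D$ contributes $-\frac23$ to $I_m$ if $m=3$, and $0$ otherwise. The term $D^2$ contributes $4/m^2$, and $D^3$ contributes $0$. By (3.2), the last term contributes at most
$$\frac{16}{m^4}\cdot\frac{3m^2}{m^2-1}\Big\langle\sin^2\frac{m\theta}2\,(1+D)\Big\rangle=\frac{24}{m^3(m-1)} .$$
Thus $3I_3\le\frac23$, and $mI_m\le\frac45+\frac6{25}=\frac{26}{25}$ for $m\ge5$. By (2.4), $\mu_-\le1+13\varepsilon/75$. So (3.5) is at least $\varepsilon/(75+14\varepsilon)\ge\varepsilon/80$. ∎

**Remark 3.1.** By (3.3) and Lemma 3.5, $\rho(K_\omega T)=1-\omega+O(\varepsilon)$ for $0\le\omega\le1$. A fixed weight $\omega<1$ therefore hides the effect. In particular the weight $\frac12$, which optimizes the bound of [6], gives a spectral radius tending to $\frac12$ as $\varepsilon\to0$.

We turn to the energy norm. Up to $O(\varepsilon)$, it is determined by two entries of the matrix $KGK=\sum_{j\ge2}K^j$.

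**Lemma 3.7.** *Let $S=(KGK)_{11}+(KGK)_{1N}$. Then both $\|KT\|_A$ and $\min_\omega\|K_\omega T\|_A$ equal*
$$\Big(\frac{\sqrt2-1}2\,S\Big)^{1/2}+O(\varepsilon).$$

*Proof.* For $z=Ly\in Z$ let $z^\partial=y_1e_1+y_Ne_N$. For every $u\in\mathbb R^N$,
$$(z-z^\partial,u)=\sum_{i=1}^{N-1}(y_{i+1}-y_i)(u_{i+1}-u_i).$$
Taking $u=Kv$ and using (3.4) and the first bound of Lemma 3.4, we get $\|K(z-z^\partial)\|_G\le4\varepsilon\|z\|$. With (3.3) and Lemma 3.5 this gives
$$\|KT\|_A=\max_{0\ne z\in Z}\frac{\|Kz^\partial\|_G}{\|z\|}+O(\varepsilon). \tag{3.6}$$

Both quadratic forms in this quotient are invariant under the reflection $i\mapsto N+1-i$. We may therefore assume $y_N=\pm y_1$. Then
$$\|Kz^\partial\|_G^2=2y_1^2S_\pm,\qquad S_\pm=(KGK)_{11}\pm(KGK)_{1N}.$$
The matrix $KGK$ is positive semidefinite with nonnegative entries, so $0\le S_-\le S_+=S$.

Put $M=(N+1)/2$ and $x_i=y_{2i-1}$. Then
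$$\|z\|^2=4\sum_{i=1}^Mx_i^2+\sum_{i=1}^{M-1}(x_i+x_{i+1})^2 .$$
For given $x_1$ and $x_M=\pm x_1$, the minimizer satisfies $x_{i-1}+6x_i+x_{i+1}=0$ for $1<i<M$. It is thus a multiple of $\vartheta^{i-1}\pm\vartheta^{M-i}$, where $\vartheta=2\sqrt2-3$. The minimum is at least $8x_1^2$ and equals
$$2x_1(5x_1+x_2)=2x_1^2\big(2+2\sqrt2+O(|\vartheta|^M)\big).$$
So the square of the maximum in (3.6) is $S\big(\frac{\sqrt2-1}2+O(|\vartheta|^M)\big)$. From $G\preceq5L^{-1}$ and $0\le w_j\le\varepsilon$ we have $S=O(N^3\varepsilon^2)$, hence $\sqrt S\,|\vartheta|^M=O(\varepsilon)$. This proves the claim for $\|KT\|_A$.

Now let $\nu=\|KT\|_A$, attained in (3.3) at a vector $z$ with $\|z\|_G=1$. Write $Kz=\alpha z+z'$ with $(Gz,z')=0$. Then $\alpha=1-\|z\|^2$, so $|\alpha|\le11\varepsilon$ by Lemma 3.5. The vector $K_\omega z$ lies on the line through $z$ and $Kz$. Computing the distance of this line from the origin, we obtain for every $\omega$
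$$\|K_\omega T\|_A\ge\frac{\|z'\|_G}{\|Kz-z\|_G}\ge\frac{\nu-11\varepsilon}{1+\nu}\ge\nu-\nu^2-11\varepsilon\ge\nu-24\varepsilon .\qquad∎$$

**Theorem 3.8.** *Let $A$ be admissible with $a_j=0$ for $j>n$, where $n\le N-2$. Let $f$ be its generating function, and put $\Lambda=\log\langle f\rangle-\langle\log f\rangle$. Then both $\|K_{\omega_*}T\|_A$ and $\min_\omega\|K_\omega T\|_A$ equal*
$$\Big(\frac{\sqrt2-1}2\,\Lambda\Big)^{1/2}+O\Big(\varepsilon+\varepsilon^{1/2}\Big(\frac nN\Big)^{1/4}\Big).$$

*Proof.* Let $\kappa_j=\langle g^j\rangle$. These numbers are nonnegative because $w\ge0$, and $\kappa_1=\varepsilon$. For $j\ge2$, (3.1) and Bernoulli's inequality give
$$\langle|g|^j\rangle\le\Big\langle\Big(1+\frac{4js^2}{27\varepsilon^2}\Big)^{-1}\Big\rangle=\Big(1+\frac{4j}{27\varepsilon^2}\Big)^{-1/2}\le\frac{3\varepsilon}{\sqrt j}. \tag{3.7}$$
Hence $\Lambda_0:=\sum_{j\ge1}\kappa_j/j=-\langle\log(1-g)\rangle=O(\varepsilon)$. Since $f=1-g$ in our scaling,
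$$\Lambda=\log(1-\varepsilon)+\Lambda_0=\sum_{j\ge2}\frac{\kappa_j}j+O(\varepsilon^2). \tag{3.8}$$

The entry $(K^j)_{11}$ is the total weight of the closed paths of length $j$ that start at $1$ and stay in $\{1,\dots,N\}$. With $w$ fixed, it increases with $N$ to a limit $r_j$. Lemma 3.2, applied to $1-tg$ with $0<t<1$, gives a form of Spitzer's identity [19]:
$$\sum_{j\ge0}r_jt^j=\exp\sum_{j\ge1}\frac{\kappa_j}jt^j .$$
So the differences $r_j-\kappa_j/j$, $j\ge1$, are nonnegative, and their sum is $e^{\Lambda_0}-1-\Lambda_0=O(\varepsilon^2)$. By (3.7) and (3.8), for every $M\ge1$,
$$\sum_{j\ge2}r_j=\Lambda+O(\varepsilon^2),\qquad\sum_{j\ge M}r_j=O(\varepsilon^2+\varepsilon M^{-1/2}).$$

Take $M=\lfloor(N-2)/n\rfloor\ge N/(4n)$. A path of length $j\le M$ from $1$ cannot reach $N$, so for such $j$ we have $(K^j)_{11}=r_j$ and $(K^j)_{1N}=0$. For $j>M$ we have $0\le(K^j)_{11}\le r_j$ and, with $i=\lfloor j/2\rfloor$,
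$$0\le(K^j)_{1N}\le\|K^ie_1\|\,\|K^{j-i}e_N\|\le\sqrt{r_{2i}r_{2j-2i}}\le r_{j-1}+r_j+r_{j+1}.$$
Summing over $j$ gives $S=\Lambda+O(\varepsilon^2+\varepsilon\sqrt{n/N})$. The result follows from Lemma 3.7 and $|\sqrt S-\sqrt\Lambda|\le|S-\Lambda|^{1/2}$. ∎

**Theorem 3.9.** *Let $A=A_\delta^h$ with a fixed profile $\gamma$.*

(i) *If $h\le\delta\le b$, then*
$$\min_\omega\rho(K_\omega T)\asymp h/\delta,\qquad\min_\omega\|K_\omega T\|_A\asymp\sqrt{h/\delta}.$$

(ii) *If $h/\delta\to0$ and $\delta/b\to0$, then $\min_\omega\|K_\omega T\|_A\sim C_\gamma\sqrt{h/\delta}$, where*
$$C_\gamma^2=\frac{\sqrt2-1}{4\pi}\int_{\mathbb R}\Big(\log\frac1{1-\varphi(\xi)}-\varphi(\xi)\Big)d\xi,\qquad\varphi(\xi)=\frac{\int_0^1\gamma(t)\cos\xi t\,dt}{\int_0^1\gamma(t)\,dt}.$$

*The same statements hold with the weight $\omega_*$ in place of the minimum.*

*Proof.* (i) The claim on the spectral radius and the upper bound on the norm follow from (2.3), Theorem 3.6 and Lemma 3.5.

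For the remaining bound let $n=\lceil R\rceil\le N+1$. The numbers $w_0,\dots,w_n$ are nonincreasing and have sum at least $\frac12$. Therefore
$$S\ge(K^2)_{11}=\sum_{j=0}^{N-1}w_j^2\ge\frac N{N+2}\sum_{j=0}^nw_j^2\ge\frac1{6(n+1)} .$$
Lemma 3.7 gives the lower bound when $R$ exceeds a constant depending on $\gamma$. For smaller $R$, use $\|K_\omega T\|_A\ge\rho(K_\omega T)\ge\varepsilon/80$.

(ii) By (2.2), $g(\xi/R)\to\varphi(\xi)$ for each $\xi$ as $R\to\infty$. By Lemma 3.3, $|g(\xi/R)|\le\min\{1,\pi R\varepsilon/|\xi|\}$ for $|\xi|\le\pi R$, and $R\varepsilon$ is bounded. Dominated convergence gives $R\kappa_j\to\frac1{2\pi}\int_{\mathbb R}\varphi^j$ for each $j\ge2$.

The bound (3.7) allows us to pass to the limit in (3.8). With Fatou's lemma it also allows us to exchange sum and integral. Thus
$$R\Lambda\to\frac1{2\pi}\int_{\mathbb R}\sum_{j\ge2}\frac{\varphi^j}j\,d\xi .$$
The error term in Theorem 3.8 is $o(R^{-1/2})$, because $n/N\to0$. ∎

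**Remark 3.2.** Part (ii) covers $\delta=ch^\beta$ with $0<\beta<1$. For the constant kernel, $\varphi(\xi)=\sin\xi/\xi$. Numerically the integral is about $2.203\pi$, so $C_\gamma\approx0.478$.

## 4. A lower bound for arbitrary coarse spaces

Consider any linear cycle that makes $l$ Jacobi steps on the finest grid and one correction from a space of dimension at most $(N-1)/2$. Whatever the transfer operators and the coarse solver are, its iteration matrix has the form
$$E=K_{\omega_1}\cdots K_{\omega_l}-F,\qquad\operatorname{rank}F\le(N-1)/2. \tag{4.1}$$
As in the theory of optimal interpolation [3], a lower bound for $\|E\|_A$ reduces to counting eigenvalues. We must show that no choice of weights makes the product very small on half of the spectrum. For this we use an inequality of Akhtari and Vaaler, which refines one of Dobrowolski and Smyth [8].

**Lemma 4.1** ([2, Corollary 1.1]). *Let $\psi(\theta)=\sum_{j=0}^tb_je^{\mathrm im_j\theta}$ be nonzero, with integers $m_0<\dots<m_t$. Then $|b_j|\le\binom tj\exp\langle\log|\psi|\rangle$ for each $j$. In particular, $\exp\langle\log|\psi|\rangle\ge2^{-t}\sum_j|b_j|$.*

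**Lemma 4.2.** *Suppose that $w_j=0$ for $|j|>n$, and let $U\subset\mathbb R$ be a union of at most $l$ intervals. Then $K$ has at most $(N+n)\langle\mathbf 1_U(g)\rangle+ln$ eigenvalues in $U$. If $U=\{x:|x|>t\}$ with $t>0$, the term $ln$ can be omitted.*

*Proof.* Let $N'=N+n$ and $\theta_j=(2\pi j+\alpha)/N'$ for $1\le j\le N'$. The vectors $v_j=N'^{-1/2}(e^{\mathrm ip\theta_j})_{p=1}^{N'}$ are orthonormal. The matrix $C_\alpha=\sum_jg(\theta_j)v_jv_j^*$ has $K$ as its leading $N\times N$ block, because $n+N-1<N'$.

By Cauchy interlacing, the number of eigenvalues of $K$ in a half-line is at most that of $C_\alpha$, and at least that number minus $n$. In an interval it therefore exceeds the count for $C_\alpha$ by at most $n$. Add these bounds over the components of $U$ and average over $\alpha\in(0,2\pi)$. ∎

**Theorem 4.3.** *There is an absolute constant $c_*>0$ with the following property. Let $A=A_\delta^h$ with the constant kernel, and suppose that $\delta\ge h$, $l\ge1$ and $l\lceil\delta/h\rceil\le N/3$. Then every matrix (4.1) with real weights satisfies*
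$$\|E\|_A\ge(c_*\varepsilon)^l,\qquad\text{where }\varepsilon\asymp h/\delta .$$
*Conversely, some coarse space of dimension $(N-1)/2$, with Galerkin correction and $l$ steps of weight $\omega_*$, gives $\|E\|_A\le(2\varepsilon)^l$.*

For $l=1$ the hypotheses hold whenever $h\le\delta\le b/4$.

*Proof.* Let $n=\lceil R\rceil$ and $\Pi(x)=\prod_{i=1}^l(1-\tau_i+\tau_ix)$ with $\tau_i=\omega_i/\omega_*$. Then $E=\Pi(K)-F$.

The Fourier coefficients of $(1-e^{\mathrm i\theta})g$ are $w_j-w_{j-1}$. They vanish for $j=0,1$, and their absolute sum is $2\varepsilon$. For the constant kernel at most six of them are nonzero. Put
$$\nu_i=|1-\tau_i|+|\tau_i|\varepsilon\ge\varepsilon,\qquad\psi_i=\frac{(1-e^{\mathrm i\theta})(1-\tau_i+\tau_ig)}{2\nu_i}.$$
Then $\psi_i$ has at most eight terms, and its coefficients have absolute sum one. So $|\psi_i|\le1$, and Lemma 4.1 gives $\langle-\log_2|\psi_i|\rangle\le7$. By Markov's inequality,
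$$|\Pi(g)|\ge\varepsilon^l\prod_i|\psi_i|\ge(2^{-56}\varepsilon)^l$$
outside a set of $\theta$ of relative measure at most $\frac18$.

Take $c_*=2^{-56}$ and $U=\{x:|\Pi(x)|<(c_*\varepsilon)^l\}$. This set is a union of at most $l$ intervals. By Lemma 4.2 it contains at most $\frac18\cdot\frac43N+\frac13N=\frac12N$ eigenvalues of $K$. Since $N$ is odd, the other eigenvectors span a space of dimension at least $(N+1)/2$. That space contains a vector $v\ne0$ with $Fv=0$. For this vector, $\|Ev\|_A=\|\Pi(K)v\|_A\ge(c_*\varepsilon)^l\|v\|_A$.

For the converse, $|g|>2\varepsilon$ forces $s<\frac12$, which holds on one third of the circle. By Lemma 4.2, at most $4N/9$ eigenvalues of $K$ exceed $2\varepsilon$ in modulus. Take a coarse space containing their eigenvectors, and apply the $l$ steps after the correction. ∎

For one smoothing step, no eigenvectors are needed. Let $\widetilde P$ be obtained from $P$ by replacing the entry $\frac12$ in the first row and in the last row by $1$. Let $\widetilde T$ be the corresponding Galerkin correction.

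**Theorem 4.4.** *For every admissible matrix, $\|K_{\omega_*}\widetilde T\|_A\le7\varepsilon$.*

*Proof.* Let $u=Kv$, $d_i=u_{i+1}-u_i$ and $x_i=u_{2i}$. The vector $u-\widetilde Px$ vanishes at the even nodes. Its first entry is $-d_1$, its last is $d_{N-1}$, and at any other odd node $i$ it equals $(d_{i-1}-d_i)/2$. By Lemmas 3.3 and 3.4,
$$\|\widetilde TKv\|_A^2\le\tfrac32\|u-\widetilde Px\|^2\le\tfrac32\sum_{i=1}^{N-1}d_i^2\le\tfrac{81}2\varepsilon^2\|v\|_A^2 .$$
Finally, $K\widetilde T$ is the $A$-adjoint of $\widetilde TK$. ∎

## 5. Sharp convergence factor of the MGM with doubled mesh size

We return to the standard interpolation $P$. For $1\le k\le J$ let $h_k=b/2^k$, $R_k=\delta/h_k$ and $A_k=A_\delta^{h_k}$. On level $k\ge2$ the cycle makes one Jacobi step, then $\zeta_k$ recursive calls for the coarse equation, then one more Jacobi step. Both steps use the weight $\omega_*$ of that level, and we denote their iteration matrix by $K^{(k)}$. Level $1$ is solved exactly. Thus $E_1=0$ and
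$$E_k=K^{(k)}\Big(I-P\big(I-E_{k-1}^{\zeta_k}\big)(2A_{k-1})^{-1}P^TA_k\Big)K^{(k)}. \tag{5.1}$$
We assume $\zeta_k\in\{1,2\}$, with $\zeta_k=2$ for even $k$. This includes the W-cycle and the *alternating cycle*, in which $\zeta_k=1$ for odd $k$.

### 5.1. Convergence of the cycle

In the next two lemmas, $A=A_\delta^h$ and $\bar A=2A_\delta^{2h}$ are both divided by the number $a_0+|a_1|$ of the finer level. We write $\bar L$ for the matrix $L$ on the coarse grid, so that $P^TLP=\frac12\bar L$.

**Lemma 5.1.** *The matrix $\Delta=\bar A-P^TAP$ satisfies $0\preceq\Delta\preceq\frac12\bar L$. If $\delta\le h$, then $\Delta=0$.*

*Proof.* The coarse hat functions are $\phi_{2j}+\frac12(\phi_{2j-1}+\phi_{2j+1})$. So the coarse coefficients in (2.1) satisfy
$$2\bar c_j=2c_{2j}+\Big(1-\frac1{2j}\Big)c_{2j-1}+\Big(1+\frac1{2j}\Big)c_{2j+1}.$$
Put $\lambda_j=2-2\cos j\theta$. For vectors extended by zero, $(L_jv,v)=\sum_{i\in\mathbb Z}(v_{i+j}-v_i)^2$. Taking $v=Px$ and separating even and odd $i$ shows that $P^TL_{2j}P$ and $P^TL_{2j+1}P$ are Toeplitz. Their generating functions are $2\lambda_j-\frac14\lambda_1\lambda_j$ and $\lambda_j+\lambda_{j+1}-\frac12\lambda_1$, respectively. With the convention $\lambda_0/0=0$, the generating function of $\Delta$ is therefore
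$$\frac14\sum_{j\ge1}c_{2j}\lambda_1\lambda_j+\frac12\sum_{j\ge0}c_{2j+1}\Big(\lambda_1+\frac{\lambda_j}j-\frac{\lambda_{j+1}}{j+1}\Big).$$
The bracket vanishes for $j=0$, which proves the last claim. For $j\ge1$ it is nonnegative, by $\sqrt{\lambda_{j+1}}\le\sqrt{\lambda_j}+\sqrt{\lambda_1}$ and the Cauchy–Schwarz inequality. Moreover,
$$\sum_{j\ge0}c_{2j+1}\Big(\frac{\lambda_j}j-\frac{\lambda_{j+1}}{j+1}\Big)=\sum_{j\ge1}(c_{2j+1}-c_{2j-1})\frac{\lambda_j}j\le0 .$$
So the generating function lies between $0$ and $\lambda_1\sum_jc_j\le\frac12\lambda_1$. ∎

**Lemma 5.2.** *Let $\bar E=K(I-P\bar A^{-1}P^TA)K$ and $\sigma=\|\bar E\|_A$. Then $\bar E\ge KTK$ in the $A$-inner product, and $\sigma\le\min\{17\varepsilon,\frac{29}{30}\}$. If $\delta\le h$, then $\sigma=\frac19$.*

*Proof.* For $u=Kv$, completing the square gives
$$(A\bar Ev,v)=\min_x\big(\|u-Px\|_A^2+(\Delta x,x)\big)\ge\|Tu\|_A^2 .$$
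Choose $x_i=u_{2i}$, and put $d_i=u_{i+1}-u_i$ with $u_0=u_{N+1}=0$. By $A\preceq2I$ and Lemmas 5.1 and 3.4, the minimum is at most
$$\frac12\sum_{i\text{ odd}}\big((d_{i-1}-d_i)^2+(d_{i-1}+d_i)^2\big)=(Lu,u)\le17\varepsilon\|v\|_A^2 .$$

Next, $\Delta\preceq P^TLP\preceq5P^TAP$, so $\bar A\preceq6P^TAP$. With Lemma 3.5 and $\|K\|_A\le1$ this gives
$$(A\bar Ev,v)\le\tfrac56\|u\|_A^2+\tfrac16\|Tu\|_A^2\le\tfrac{29}{30}\|v\|_A^2 .$$

If $\delta\le h$, then $A=L/3$ and $\sigma=\|KT\|_A^2$, and the value $\frac19$ is classical. To verify it, put $B=2I-L$, so that $9LK^2=2I+3B-B^3$. Odd powers of $B$ exchange odd and even nodes. For $z=Ly\in Z$ we get $\|Kz\|_G^2=\frac23\|y\|^2$ and $\|z\|_G^2=6\|y\|^2$. ∎

**Theorem 5.3.** *For every profile $\gamma$ and all $h\le\delta\le b$, the cycle (5.1) converges, with a factor bounded away from one in terms of $\gamma$ only, and*
$$\rho(E_J)=\|E_J\|_{A_J}\asymp h/\delta .$$

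*Proof.* Let $q_k=\|E_k\|_{A_k}$, and let $\sigma_k$ be the number $\sigma$ of Lemma 5.2 on level $k$. We use the standard perturbation argument [13, 16].

Suppose that $E_{k-1}$ is $A_{k-1}$-self-adjoint with spectrum in $[0,1)$, and put $t=q_{k-1}^{\zeta_k}$. Then
$$(1-t)\bar A^{-1}\preceq\big(I-E_{k-1}^{\zeta_k}\big)\bar A^{-1}\preceq\bar A^{-1}.$$
So $E_k$ is $A_k$-self-adjoint, and in the $A_k$-inner product
$$KTK\le\bar E\le E_k\le(1-t)\bar E+tK^2 .$$
By induction this holds on every level. The left inequality and Theorem 3.9(i) give the lower bound on $q_J$. The right inequality gives
$$q_k\le\sigma_k+(1-\sigma_k)q_{k-1}^{\zeta_k}. \tag{5.2}$$
One of $\zeta_k,\zeta_{k-1}$ equals $2$. Applying (5.2) twice, and using the convexity of the square if $\zeta_k=2$, we obtain
$$q_k\le\sigma_k+\sigma_{k-1}+q_{k-2}^2. \tag{5.3}$$
Here we set $q_k=\sigma_k=0$ and $R_k=2^k\delta/b$ for $k\le1$.

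*Uniform convergence.* On the levels with $R_k\le1$ we have $\sigma_k\le\frac19$, and (5.3) gives $q_k\le\frac13$ by induction. On all levels, (2.3) and Lemma 5.2 give $\sigma_k\le\min\{\frac{29}{30},C/R_k\}$, with $C\ge1$ depending only on $\gamma$. Since $R_k$ doubles from one level to the next, the product of $1-\sigma_k$ over the levels with $R_k>1$ is bounded below by a positive constant. By (5.2), $1-q_k\ge(1-\sigma_k)(1-q_{k-1})$. Hence $q_k\le q_*<1$ for all $k$, with $q_*$ depending only on $\gamma$.

*The rate.* By (5.3), $q_k\le3C/R_k+q_*q_{k-2}$. Iterating $i$ times gives $q_k\le4^iC/R_k+q_*^i$. Fix $i$ with $q_*^i\le\frac1{16}$ and put $R_*=16\cdot4^iC$. Then $q_k\le\frac18$ whenever $R_k\ge R_*$. For $R_k\ge4R_*$, (5.3) now yields
$$R_kq_k\le3C+4R_{k-2}q_{k-2}^2\le3C+\tfrac12R_{k-2}q_{k-2}.$$
For $R_k<4R_*$ we have $R_kq_k\le4R_*$ trivially. By induction, $R_kq_k\le4R_*$ on every level. ∎

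### 5.2. Operation count

For the constant kernel, all but two of the nonzero $c_j$ on a level are equal, and they are known in closed form [6]. A product with $A_k$ then costs $O(2^k)$ arithmetic operations, using running sums. The alternating cycle visits level $k$ at most $2^{\lceil(J-k)/2\rceil}$ times. Its work and storage are therefore $O(N)$. For a general profile with given coefficients, the fast Fourier transform gives $O(N\log N)$ work.

Let $\delta=ch^\beta\le b$ with $0\le\beta<1$, and let $p>0$. By Theorem 5.3, for all sufficiently small $h$,
$$\lfloor p/(1-\beta)\rfloor+1$$
cycles reduce the energy norm of any initial error by the factor $h^p$. For the constant kernel, any such reduction thus costs $O(N)$ operations in total. A mesh-independent bound on the factor guarantees it only after a number of cycles proportional to $\log N$.

## 6. Conclusions

For weakly diagonally dominant symmetric Toeplitz M-matrices with nonincreasing $|a_j|$, the ratio $|a_1|/a_0$ is, up to absolute constants, the best spectral radius of the standard TGM with one Jacobi step. For the model of [6] with $h\le\delta\le b$, the uniform bound on the energy norm can be improved to order $\sqrt{h/\delta}$ by the choice of weight, and no further. If the interpolation may also be changed and $\delta\le b/4$, the limit is $h/\delta$, and it is attained.

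All results are one-dimensional. Theorem 4.3 is proved only for the constant kernel, and it bounds the norm of one cycle, not the spectral radius. Theorem 5.3 does not cover V-cycles or Galerkin coarse matrices. The leading constants in Theorems 3.8 and 3.9(ii) are exact, while those in Theorems 3.6 and 4.3 are crude. Finding their best values, and the corresponding rates in higher dimensions, remains open.
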